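# SUBGRADIENT OPTIMIZATION OF DECOMPOSABLE PACKING PROGRAMS IN $\tilde O((n+k)/\epsilon)$ BLOCK OPTIMIZATIONS

Claude

*Autonomous unpublished manuscript*

A randomized subgradient method is given for programs in which $k$ independent blocks consume nonnegative amounts of $n$ shared resources. It finds primal and dual solutions within a factor $1+\epsilon$ of each other after an expected $\tilde O((n+k)/\epsilon)$ linear optimizations over single blocks. The best earlier bound for methods of this kind was $\tilde O((n+k)/\epsilon^2)$. The bound does not depend on the magnitudes of the data, and the work between optimizations, counted in real arithmetic, is nearly linear in the size of the column generated. The blocks must be optimized exactly, or to inverse polynomial relative accuracy, by routines that keep no memory of earlier calls.

## 1. Introduction

A program in which $k$ otherwise independent *blocks* compete for $n$ resources can be written as

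$$\text{minimize } \lambda(x)=\max_i\sum_{b=1}^k x_{bi},\qquad x_b\in \operatorname{conv}V_b , \tag{1.1}$$

where each $V_b$ is a nonempty compact set of nonnegative $n$-vectors, the *columns* of block $b$. The $i$th entry of a column is the fraction of resource $i$ that it uses. Denote the optimal value by $\lambda^*$. The Lagrangian function of the problem is

$$w(\pi)=\sum_{b=1}^k w_b(\pi),\qquad w_b(\pi)=\min\{\pi\cdot v: v\in V_b\}. \tag{1.2}$$

Writing $|\pi|$ for the sum of the coordinates of $\pi$, we have $w(\pi)\le\lambda^*|\pi|$ for all prices $\pi\ge0$.

This is the setting of Dantzig–Wolfe decomposition [6] with packing constraints, also known as min-max resource sharing. The sets $V_b$ are far too large to list. We reach them only through *block optimizations*, each of which finds, for one $b$ and one $\pi$, a column attaining the minimum in (1.2). Convex nonlinear resource functions are included, and a nonnegative cost can be treated as one more resource with a budget.

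Held, Wolfe and Crowder [12] showed by experiment that functions like $w$ can be maximized by simple steps along subgradients. They regarded the choice of step size as unsettled, and they noted that their method supplied no test of optimality and, in general, no primal solution. They left open how well it would do on general programs of decomposable structure.

Guarantees for (1.1) came later, from methods in which prices depend exponentially on loads. These were developed by Grigoriadis and Khachiyan [11], Plotkin, Shmoys and Tardos [23], and Garg and Könemann [9]. Müller, Radke and Vygen [19] reached relative error $\epsilon$ in $\tilde O((n+k)/\epsilon^2)$ block optimizations, where $\tilde O$ suppresses logarithmic factors. Blankenburg [3] sharpened the bound to $O((n+k)\epsilon^{-2}\log n)$ and proved it best possible for a class of such methods. Klein and Young [14] proved lower bounds proportional to $\epsilon^{-2}$ for Dantzig–Wolfe methods in general, but those bounds are smaller than $n$ and do not conflict with ours.

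The known ways of improving on $\epsilon^{-2}$ ask for more than linear block optimizations and cheap updates. Nesterov [20] and Bienstock and Iyengar [2] solve smoothed or quadratic subproblems. Allen-Zhu and Orecchia [1] need the matrix explicitly, and Chen, Graur and Sidford [5] use the structure of network flows. Cutting-plane methods [13] need only $\tilde O(n)$ evaluations of $w$, but each evaluation costs $k$ block optimizations and about $n^2$ further operations.

We show that the second power of $\epsilon$ is unnecessary. Our method finds $x$ and $\pi$ with $\lambda(x)\le(1+\epsilon)w(\pi)/|\pi|$ in an expected number

$$O\!\left((n+k)\Big(\frac1\epsilon+\log\log (n+2)\Big)\log^2\frac{n+k+1}{\epsilon}\right) \tag{1.3}$$

of block optimizations. Each is followed by an update of only those prices that occur in the new column. When there are at least as many blocks as resources, all the block optimizations together amount to $\tilde O(1/\epsilon)$ evaluations of $w$, whatever the dimension and the data.

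Three restrictions should be stated at once. The method is randomized, although its answer is always correct. It needs exact block optimizations, or ones with relative error at most a fixed power of $\epsilon/(n+k)$, and their results must not depend on earlier calls; the methods of [3, 19] tolerate arbitrary approximate solvers. Finally, we count operations on real numbers, among them exponentials, logarithms and uniform random draws.

Several ingredients are borrowed. Random selection by exponential weights, with steps of unequal size, appears in Koufogiannakis and Young [15]. Subgradients are evaluated at an average of the iterates by Nesterov and Shikhman [21], and the connection of such averaging with second-order dynamics is explained by Krichene, Bayen and Bartlett [16]; see [24] for recent Hamiltonian methods in smooth optimization. Random jumps that preserve a Gibbs measure exactly are the basis of the samplers of Peters and de With [22] and Bouchard-Côté, Vollmer and Doucet [4]. What we add is a process of that type whose jumps are ordinary column-generation steps, and the use of its invariant measure to show that the errors of long steps do not accumulate.

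Section 2 describes the method, Section 3 finds the invariant measure, and Section 4 counts the block optimizations. Section 5 extends the result to blocks made up of several pieces, which covers the multicommodity flow problem of [12]. Section 6 derives (1.3), and the last section lists what remains open.

## 2. The cumulative-price method

Until Section 6 we consider the following problem, for a given $\epsilon\in(0,1]$:

$$\text{find } x \text{ with } \lambda(x)\le1+\epsilon,\quad\text{or}\quad \pi>0 \text{ with } w(\pi)>|\pi| . \tag{2.1}$$

The second outcome proves that $\lambda^*>1$.

It is convenient to add an artificial resource of which every column uses exactly $1/k$. Its load is always 1, and its price contributes equally to $w(\pi)$ and $|\pi|$, so (2.1) is unaffected. From now on $n$ includes this resource. In particular no column is zero.

The method runs in continuous time $s$. Its state is $\omega=(\pi,y,z)$, with $\pi,y\in\mathbb R^n$ and $z\in\mathbb R^k$. We put

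$$p_i=e^{y_i},\qquad q_b=e^{z_b}.$$

Thus $p_i$ is the *current price* of resource $i$, $\pi_i$ is its *cumulative price*, and $q_b$ is the *urgency* of block $b$. Between calls of the blocks the state moves according to

$$\frac{d\pi_i}{ds}=p_i,\qquad \frac{dy_i}{ds}=-1,\qquad \frac{dz_b}{ds}=1 . \tag{2.2}$$

*The cumulative-price algorithm*

Given a threshold $K$ and an integer $T$, start at $s=0$ with $\omega$ uniformly distributed on $[1,2]^n\times[0,1]^n\times[-1,0]^k$. Call each block $b$ at random times, at the rate $q_b$. At a call of block $b$:

(a) obtain a column $v\in V_b$ by optimizing the block at the cumulative prices $\pi$;

(b) draw independent exponential variables $\xi_i$ of mean 1, and take the step size

$$t=\min_{i:\,v_i>0}\ \frac1{v_i}\ln\Big(1+\frac{\xi_i}{p_i}\Big); \tag{2.3}$$

(c) replace $y$ by $y+tv$ and $z_b$ by $z_b-t$, and record the column $v$ with weight $t$.

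At each of the times $s=1,\dots,T$, *check* whether $|p|+|q|\le K$. If a check fails, stop and offer $\pi$. If all are passed, stop and offer $x$, where $x_b$ is the weighted average of the columns recorded for block $b$.

The step sizes do not tend to zero, and $\epsilon$ enters only through $K$ and $T$. From (2.3),

$$\Pr(t>\tau)=\exp\Big(-\sum_i p_i(e^{\tau v_i}-1)\Big). \tag{2.4}$$

So the step size rule has a simple meaning: *each call raises $|p|$ by an exponential amount of mean 1*, whatever the column and the past.

Let $a_b$ be the total weight recorded for block $b$ up to time $s$, and $L_i$ the sum of $tv_i$ over all calls up to then. Then

$$y_i(s)=y_i(0)+L_i-s,\qquad z_b(s)=z_b(0)+s-a_b . \tag{2.5}$$

**Lemma 2.1.** *If $K\ge1$, $T\ge3(1+\ln K)/\epsilon$ and all checks are passed, then $\lambda(x)\le1+\epsilon$.*

**Proof.** Put $a=1+\ln K$. At time $T$ every $y_i$ and $z_b$ is at most $\ln K$. By (2.5), $L_i\le T+a$ and $a_b\ge T-a$. Hence

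$$\lambda(x)\le \frac{T+a}{T-a}\le\frac{3+\epsilon}{3-\epsilon}\le1+\epsilon. \qquad\square$$

The algorithm needs no discretization of time. The quantities $y_i+s$, $z_b-s$ and $\pi_i+p_i$ are constant under (2.2), so we store these and compute any price on request in $O(1)$ operations. The waiting time $u$ to the next call solves $|q|(e^u-1)=\xi$, with $\xi$ exponential of mean 1. The block is then drawn with probability proportional to $q_b$ from a binary tree of partial sums.

Apart from the block optimization, a call therefore takes $O(1+\log k)$ operations, plus $O(1)$ for each nonzero entry of $v$. A check takes $O(n+k)$ operations. The working storage, apart from the recorded columns, is $O(n+k)$ numbers.

## 3. An invariant measure

If $\lambda^*\le1$, then $|\pi|-w(\pi)\ge0$, so the quantity tested at the checks is at most the "energy"

$$|p|+|q|+|\pi|-w(\pi).$$

With infinitesimal steps such an energy would be conserved. With the steps (2.3), estimating its change call by call gives a bound that grows with the number of calls. We shall study the distribution of the state instead.

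In this section we ignore the checks and let the process run forever. Since $|q|\le ke^s$, only finitely many calls occur in any finite time.

It costs nothing to allow more general rules in step (a). A *solver* assigns to each block $b$ and each $\pi>0$ a probability distribution on $V_b$, measurable in $\pi$. The column is drawn from that distribution, independently of the past. Let $\mathbf E_b$ denote expectation over this draw, and put

$$\bar v(\pi)=\sum_b \mathbf E_b\, v .$$

Fix a cube $Q=[1,\Pi]^n$ with $\Pi\ge2$. A nonnegative Lipschitz function $\Phi$ on $Q$ is a *potential* for the solver if, along every solution of (2.2) while $\pi\in Q$,

$$\frac{d}{ds}\Phi(\pi)\ge p\cdot\bar v(\pi)\quad\text{for almost all } s. \tag{3.1}$$

For an exact solver, $w$ is a potential. Indeed, let $v$ be any minimizing column of block $b$ at $\pi(s_0)$. The function $\pi(s)\cdot v-w_b(\pi(s))$ is nonnegative and vanishes at $s_0$. Hence

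$$\frac{d}{ds}w_b(\pi)=p\cdot v \tag{3.2}$$

at $s_0$ whenever the derivative exists, which it does almost everywhere.

Given a potential, define for $\pi\in Q$

$$H(\omega)=|p|+|q|+|\pi|-\Phi(\pi).$$

The changes in $|p|$ and $|\pi|$ cancel under (2.2), so between calls

$$\frac{dH}{ds}=|q|-\frac{d\Phi}{ds}. \tag{3.3}$$

If the state has density $f$, let $Jf(\omega)$ be the density of the rate at which calls bring it to $\omega$. A call of block $b$ with column $v$ and step $t$ arrives at $\omega$ from

$$\omega^-=(\pi,\ y-tv,\ z+te_b),$$

where $e_b$ is a unit vector. The urgency of the block at $\omega^-$ is $q_be^t$. By (2.4), the density of the step $t$ taken from $\omega^-$ is $(p\cdot v)e^{-B}$, where

$$B=\sum_ip_i(1-e^{-tv_i}).$$

Here $p$ and $q$ refer to the arrival state $\omega$. For fixed $b,v,t$ the call is a translation of $(y,z)$, and the distribution of $v$ depends only on $\pi$. Therefore

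$$Jf(\omega)=\sum_b \mathbf E_b\int_0^\infty f(\omega^-)\,q_be^{t}\,(p\cdot v)\,e^{-B}\,dt . \tag{3.4}$$

**Lemma 3.1.** *For $\pi\in Q$ we have $Je^{-H}=(p\cdot\bar v(\pi))\,e^{-H}$.*

**Proof.** The call does not change $\pi$, so

$$H(\omega^-)=H(\omega)-B+q_b(e^t-1).$$

When $f=e^{-H}$, the factors $e^{B}$ and $e^{-B}$ in (3.4) cancel. The integral becomes

$$e^{-H(\omega)}(p\cdot v)\int_0^\infty q_be^t\exp\big(-q_b(e^t-1)\big)\,dt=e^{-H(\omega)}(p\cdot v).$$

Take expectations and sum over $b$. $\square$

**Theorem 3.2.** *Suppose the initial state has $\pi\in Q$ and a density at most $Ce^{-H}$. Then at every time $s$ the distribution of the state, restricted to $\pi\in Q$, has a density at most $Ce^{-H}$.*

**Proof.** Let $\omega_u$ be the state obtained by running (2.2) backward from $\omega$ for time $u$. The map $\omega\mapsto\omega_u$ preserves volume, since its Jacobian matrix is triangular with unit diagonal. Put

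$$S(u)=\exp\Big(-\int_0^u|q(\omega_r)|\,dr\Big).$$

This is the probability that no call occurs on the way from $\omega_u$ to $\omega$.

Let $f_0$ be the initial density, and let $f^M_s$ be the density of the state at time $s$ on the event that at most $M$ calls have occurred. Put $f^{-1}_s=0$. Conditioning on the time of the last call gives, for $M\ge0$,

$$f^{M}_s(\omega)=S(s)f_0(\omega_s)+\int_0^sS(u)\,(Jf^{M-1}_{s-u})(\omega_u)\,du . \tag{3.5}$$

All these densities vanish where some $\pi_i<1$, because cumulative prices only increase.

We prove by induction on $M$ that $f^M_s\le Ce^{-H}$ for all $s$ and all $\omega$ with $\pi\in Q$. Fix such an $\omega$. Along the backward path the cumulative prices decrease. Let $u_0\le s$ be the largest time up to which they remain in $Q$. Only $u\le u_0$ contributes to the integral in (3.5), and the first term vanishes unless $u_0=s$.

On $[0,u_0]$ the function

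$$g(u)=S(u)\,e^{-H(\omega_u)}$$

is absolutely continuous. By (3.3) and (3.1), almost everywhere

$$g'(u)=g(u)\Big(-|q|+\frac{dH}{ds}\Big)=-g(u)\frac{d\Phi}{ds}\le-g(u)\,p\cdot\bar v,$$

with all quantities evaluated at $\omega_u$. The operator $J$ preserves inequalities and does not change $\pi$. The induction hypothesis and Lemma 3.1 therefore give

$$f_s^M(\omega)\le Cg(u_0)+C\int_0^{u_0}g(u)\,p\cdot\bar v\,du\le Cg(0)=Ce^{-H(\omega)}.$$

Now let $M\to\infty$. $\square$

The constant $C$ does not grow with time. A large energy is thus unlikely unless the set of states that can be reached has a large volume, and only the logarithm of that volume will matter.

## 4. The number of block optimizations

Let $N\ge n+k$, so that $N\ge3$. For an absolute constant $c\ge5$, fixed in the proof below, put

$$\Gamma=\frac N\epsilon,\qquad K=cN\ln\Gamma,\qquad T=\Big\lceil\frac{3(1+\ln K)}\epsilon\Big\rceil,$$

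$$\Pi=30KT,\qquad \Delta=2N\ln\Gamma .$$

Note that $KT=O(N\epsilon^{-1}\log^2\Gamma)$.

**Theorem 4.1.** *Suppose the solver has a potential $\Phi$ on $Q=[1,\Pi]^n$. Then the expected number of calls in a run of the algorithm is at most $2KT$, and the expected final value of $|\pi|$ is at most $3KT$. With probability at least $4/5$ the run either offers $x$ with $\lambda(x)\le1+\epsilon$, or offers $\pi\in Q$ with*

$$|\pi|\le\Pi,\qquad \Phi(\pi)>|\pi|+\Delta. \tag{4.1}$$

**Proof.** Whenever the run enters a unit interval of time, $|q|\le K$. Calls only reduce $|q|$, so $u$ time units later the rate of calls is at most $Ke^u$. The expected number of calls in the interval is thus at most $(e-1)K\le2K$. This proves the first assertion.

The quantity $G=|\pi|+|p|$ is initially at most $5n\le K$. It is constant between calls, and each call raises it by an amount of conditional mean 1. Its final value therefore has expectation at most $K+2KT\le3KT$, which proves the second assertion. By Markov's inequality, the final value exceeds $\Pi$ with probability at most $1/10$.

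Suppose the run stops at time $j$ with $G\le\Pi$. Then

$$1\le\pi_i\le\Pi,\qquad -T\le y_i\le\ln\Pi,\qquad z_b\le T.$$

The artificial resource has $L_i=\sum_ba_b/k$, so (2.5) gives $\sum_ba_b\le k(T+\ln\Pi)$. Hence

$$z_b\ge-1-k(T+\ln\Pi)\ge-k\Pi .$$

All $2n+k$ coordinates of the state thus lie in $[-k\Pi,k\Pi]$, and the state lies in a fixed box of volume at most $(2k\Pi)^{2N}$.

On the initial cube, which has volume 1, we have $H\le en+k+2n\le5N$, because $\Phi\ge0$. Theorem 3.2 therefore applies with $C=e^{5N}$.

Let $F_j$ be the event that the run stops at a failed check at time $j$, with $G\le\Pi$ and $\Phi(\pi)\le|\pi|+\Delta$. On $F_j$ the state lies in the box, has $\pi\in Q$, and satisfies $H\ge K-\Delta$. Consequently

$$\sum_{j=1}^T\Pr(F_j)\le T\,e^{5N+\Delta-K}(2k\Pi)^{2N}.$$

Both $\ln T$ and $\ln(2k\Pi)$ are at most $c_1(1+\ln c)\ln\Gamma$, for an absolute constant $c_1$. Since $\ln\Gamma>1$, the right-hand side is at most

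$$\exp\Big(\big[7+3c_1(1+\ln c)-c\big]N\ln\Gamma\Big).$$

We fix $c$ so large that this is at most $1/10$.

With probability at least $4/5$, then, $G\le\Pi$ and no $F_j$ occurs. In that case either all checks are passed and Lemma 2.1 applies, or a check fails and (4.1) holds. $\square$

**Theorem 4.2.** *With an exact solver, problem (2.1) can be solved in an expected number $O(N\epsilon^{-1}\log^2(N/\epsilon))$ of block optimizations, where $N=n+k$.*

**Proof.** Take $\Phi=w$. If a run offers $x$, it is a solution by Lemma 2.1. If it offers $\pi$, evaluate $w(\pi)$ with $k$ further block optimizations. Accept $\pi$ if $w(\pi)>|\pi|$, and otherwise start an independent run. Each run succeeds with probability at least $4/5$. $\square$

The proof used exactness only to obtain a potential. A solver that makes very small errors also has one, provided its prices are perturbed at random. The estimate needed resembles those used to compute subgradients by finite differences [17].

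Call a solver *$\delta$-accurate* if its column always satisfies $\pi\cdot v\le(1+\delta)w_b(\pi)$. This allows, for example, the prices to be rounded before they are used.

**Theorem 4.3.** *There is an absolute constant $c_2$ such that Theorem 4.2 holds for every $\delta$-accurate solver with $\delta\le(\epsilon/N)^{c_2}$.*

**Proof.** Put $W=2n(\Pi+1)$, and choose $c_2$ so that $\delta\le(2W\Pi)^{-2}$. We may assume $\delta>0$. For any prices $\sigma$, calling every block once gives a value $\hat w(\sigma)$ with

$$w(\sigma)\le\hat w(\sigma)\le(1+\delta)w(\sigma).$$

We accept $\sigma$ as a solution of (2.1) if $\hat w(\sigma)>(1+\delta)|\sigma|$, for then $w(\sigma)>|\sigma|$.

First test the vector $\mathbf 1$ of ones. If it is not accepted, then $w(\mathbf 1)\le2n$. Since $w$ is nondecreasing and positively homogeneous, it follows that $w\le W$ on $[0,\Pi+1]^n$.

Now run the algorithm, but at each call give the solver the prices $\sigma=\pi+U$, where $U$ is drawn afresh, uniformly from $[0,1]^n$. Only the coordinates that the solver reads need be drawn. We claim that

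$$\Phi(\pi)=\mathbf E\,w(\pi+U)+2\sqrt\delta\,W|\pi|$$

is a potential for this rule. It is continuously differentiable, so it suffices to show that $\bar v_i\le\partial\Phi/\partial\pi_i$ on $Q$.

Put $h=\sqrt\delta$. A column $v$ returned by block $b$ at $\sigma$ satisfies

$$w_b(\sigma-he_i)\le(\sigma-he_i)\cdot v\le(1+\delta)w_b(\sigma)-hv_i .$$

Summing over the blocks and taking expectations,

$$\bar v_i(\pi)\le\mathbf E\,\frac{w(\sigma)-w(\sigma-he_i)}h+hW. \tag{4.2}$$

Fix the coordinates of $U$ other than the $i$th, and let $g(u)$ be the value of $w$ when the $i$th price is $\pi_i+u$. The function $g$ is nondecreasing. Since $\pi_i\ge1$, monotonicity and homogeneity give $g(-h)\ge(1-h)g(0)$. Hence

$$\int_0^1\frac{g(u)-g(u-h)}h\,du\le g(1)-g(-h)\le g(1)-g(0)+hW.$$

The expectation of $g(1)-g(0)$ is the $i$th partial derivative of $\mathbf E\,w(\pi+U)$. Together with (4.2), this proves the claim.

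When a run offers $\pi$, we test $\pi+\mathbf 1$. If (4.1) holds, then $2\sqrt\delta\,W|\pi|\le1$. Using also $\Delta\ge n+2$ and $\delta(\Pi+n)\le1$, we obtain

$$w(\pi+\mathbf 1)\ge\Phi(\pi)-1>|\pi|+n+1\ge(1+\delta)|\pi+\mathbf 1| .$$

So the test accepts, and again each run succeeds with probability at least $4/5$. $\square$

## 5. The multicommodity maximum flow problem

The third test problem of [12] asks for the greatest total flow of $D$ commodities through a network with $m$ arcs of positive capacity. For each path joining the source of a commodity to its sink, form the column whose entries on the arcs of the path are the reciprocals of their capacities. Put all these columns in a single block. Then $1/\lambda^*$ is the maximum total flow.

Optimizing this block takes $D$ shortest-path computations, so Theorem 4.2 would give a count proportional to $mD$. A random solver turns the product into a sum.

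In general, suppose that $V_b$ is the union of $\ell_b$ nonempty compact *pieces*, each with its own exact solver, and put $L=\sum_b\ell_b$. As in Fleischer's method [7], we use the old optimal value of a piece as a lower bound for its present one. We combine this with adaptive rejection sampling [10].

**Theorem 5.1.** *With exact solvers for the pieces, problem (2.1) can be solved in an expected number $O(N\epsilon^{-1}\log^2(N/\epsilon))$ of optimizations over single pieces, where $N=n+L$.*

**Proof.** Consider a block $b$ and write $\ell=\ell_b$. Let $w^j(\pi)$ be the optimal value of its $j$th piece, and define

$$\psi_b(u_1,\dots,u_\ell)=-\ell\ln\Big(\frac1\ell\sum_je^{-u_j/\ell}\Big),$$

$$\Phi_b(\pi)=\psi_b\big(w^1(\pi),\dots,w^\ell(\pi)\big).$$

The function $\psi_b$ is nondecreasing, and $w_b\le\Phi_b\le w_b+\ell\ln\ell$. Thus $\Phi=\sum_b\Phi_b$ satisfies

$$w\le\Phi\le w+\Delta. \tag{5.1}$$

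Let the solver for the block select piece $j$ with probability proportional to $e^{-w^j(\pi)/\ell}$ and return a minimizing column of that piece. By (3.2) and the chain rule, $\Phi$ is a potential for this solver. Theorem 4.1 applies, and by (5.1) any $\pi$ satisfying (4.1) solves (2.1). Verifying an offered $\pi$ takes $L$ optimizations.

It remains to make the selection without optimizing every piece. For each piece keep the value $u_j$ found when it was last optimized, initially zero. Cumulative prices only increase, so $u_j\le w^j(\pi)$.

A *trial* selects $j$ with probability $\alpha_j$ proportional to $e^{-u_j/\ell}$, and optimizes that piece. It rejects the column with probability

$$r_j=1-e^{-(w^j(\pi)-u_j)/\ell},$$

and in either case resets $u_j$ to $w^j(\pi)$. Trials are repeated until a column is accepted.

In every trial $\alpha_j(1-r_j)$ is proportional to $e^{-w^j(\pi)/\ell}$. The accepted column therefore has exactly the required distribution, whatever the past. No piece is rejected twice at the same $\pi$, so the trials terminate.

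Let $\Psi$ be the sum over the blocks of $\psi_b(u)$. It starts at zero, never decreases, and is at most $\Phi(\pi)$. We stop the run early if $\Psi>|\pi|+\Delta$ after a trial. By (5.1), $\pi$ then solves (2.1).

A trial which selects $j$ raises $\Psi$ by

$$-\ell\ln(1-\alpha_jr_j)\ge\ell\alpha_jr_j .$$

Call the quantity on the right the *credit* of the trial; it is at most $L$. By the stopping rule, the total credit of a run is at most $|\pi|+\Delta+L$, where $\pi$ is the final price vector.

Given the past, a trial rejects with probability $r=\sum_j\alpha_jr_j$. By the Cauchy–Schwarz inequality, its expected credit is

$$\ell\sum_j\alpha_j^2r_j\ge\ell\sum_j(\alpha_jr_j)^2\ge r^2 .$$

Its probability of acceptance and its expected credit thus add up to at least $1-r+r^2\ge3/4$. By Theorem 4.1, the expected number of trials in a run is therefore at most

$$\tfrac43\,(2KT+3KT+\Delta+L)=O(KT).$$

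We repeat unsuccessful runs as before. $\square$

With a binary tree for each block, a trial takes $O(1+\log L)$ operations beyond the optimization of the piece.

The multicommodity maximum flow problem thus needs $\tilde O((m+D)/\epsilon)$ shortest-path computations. So does the concurrent flow problem, in which each commodity is a block with a prescribed demand. The corresponding counts in [7, 9] are proportional to $\epsilon^{-2}$.

For ordinary flows there are specialized methods which can be faster than ours [5, 18]. Our count, however, uses nothing about networks. It is the same when paths are limited to a given number of arcs, when flow is lost along the arcs as in [8], or when commodities are routed along spanning trees.

Some approximation algorithms can also serve as solvers, because they optimize exactly over a fixed family. Suppose each block must connect a set of terminals in an undirected network, as in the routing problems of [19]. Take as columns all ways of choosing a spanning tree on the terminals and a path for each of its edges, counting network edges with multiplicity. A minimum spanning tree for the shortest-path distances optimizes exactly over this family.

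Every such column contains a Steiner tree. Conversely, walking around a Steiner tree produces a column that uses each of its edges at most twice. Hence $\tilde O((m+k)/\epsilon)$ of these computations give a fractional routing whose congestion is within a factor $2+\epsilon$ of the least possible.

## 6. Establishing optimality

So far we have compared $\lambda^*$ with the value 1. A search on that value produces a primal solution together with prices that certify it.

**Theorem 6.1.** *Let $0<\epsilon\le1$, and suppose the solver is exact or $\delta$-accurate with $\delta\le(\epsilon/(n+k))^{c_3}$, for a suitable absolute constant $c_3$. Then one can find $x$ feasible for (1.1) and $\pi>0$ such that*

$$\lambda^*\le\lambda(x)\le(1+\epsilon)\frac{w(\pi)}{|\pi|}\le(1+\epsilon)\lambda^*,$$

*with an expected number of block optimizations given by (1.3). For blocks divided into $L$ pieces with exact solvers, the same bound holds for optimizations over single pieces, with $L$ in place of $k$.*

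**Proof.** Here $n$, $w$ and $\lambda$ refer to the original problem; the artificial resource is added only within each test.

Optimize every block at $\pi=\mathbf 1$, and let $x$ consist of the columns obtained. Let $\beta$ be the sum of all their entries. If $\beta=0$ we are done. Otherwise put $\alpha=\beta/(2n)$. Then

$$\lambda(x)\le\beta,\qquad w(\pi)\ge\alpha|\pi| . \tag{6.1}$$

We maintain (6.1) while reducing $r=\ln(\beta/\alpha)$. Put

$$\mu=\sqrt{\alpha\beta},\qquad \epsilon'=\min\{1,e^{r/4}-1\}.$$

Divide all columns by $\mu$, and solve (2.1) with accuracy $\epsilon'$ by Theorem 4.2, 4.3 or 5.1. If the result is a primal solution, keep it and replace $\beta$ by $(1+\epsilon')\mu$. If it is a price vector, keep it and replace $\alpha$ by $\mu$. In either case $r$ falls to at most three quarters of its value. We stop when $r\le\ln(1+\epsilon)$, at which point (6.1) gives the assertion.

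Initially $r=\ln(2n)$, so $O(1+\log\log(n+2))$ tests have $\epsilon'=1$. In every other test $\epsilon'\ge r/4$. The values of $r$ at the tests decrease geometrically and exceed $\epsilon/2$, so the sum of $1/\epsilon'$ over these other tests is $O(1/\epsilon)$. Every test has $\epsilon'\ge\epsilon/8$, so a suitable $c_3$ ensures the hypothesis of Theorem 4.3. Adding the expected costs gives (1.3). $\square$

The primal solution is simply a weighted average of generated columns. No linear program over those columns, such as the core problem of [12], has to be solved.

## 7. Conclusions

For decomposable programs with packing constraints, a subgradient method can reach relative error $\epsilon$ with work nearly proportional to $1/\epsilon$, using only linear optimizations over single blocks. Two changes to the usual exponential-price scheme accomplish this. Columns are generated at the cumulative prices, and each step raises the sum of the current prices by an exponentially distributed amount. The first change gives the method an energy. The second, with the random timing of the calls, keeps the distribution of that energy under control for the whole run.

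Several questions remain. Our argument needs a potential, so it does not cover an arbitrary solver with a constant approximation ratio. Covering constraints are not treated, since their prices would make the rate of calls depend on a column not yet generated. We have allowed for small errors in the solver, but have not analyzed rounding in the method's own arithmetic. We do not know whether a deterministic method can attain the same bound, or whether the exponent of $\epsilon$ can be lowered again at the same cost per call. Finally, no computational tests have been made, and the constants in Section 4 were chosen for ease of proof.
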